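# Robust Filtering in Any Dimension with a Sharp Efficiency Bound

Claude

*Autonomous unpublished manuscript*

### Abstract

Calvet, Czellar and Ronchetti showed that a filter has a bounded impact function when its observation density $h$ on $\mathbb R^p$ satisfies $\|y-\mu\|\,\|\nabla\log h(y)\|\le c$. They found the most efficient such density for $p=1$, under a shape condition. We treat every dimension with no shape condition. Let $c>p$, and let the model density $f$ be positive and locally Lipschitz away from $\mu$, with a finite logarithmic moment. We show that a unique robust density $f^*$ maximizes the expected log-likelihood, and that

$$KL(f,f^*)\le \frac{(p+1)^2}{2p\,(c-p)^2}\;\mathbb E_f\Big[\big(\|y-\mu\|\,\|\nabla\log f(y)\|-c\big)_+^2\Big].$$

The constant is the best possible for every $p$ and $c$. When $f$ is positive and $C^1$, a $C^1$ robust density obeys the same bound. In contrast, integrating the huberized score along segments can violate the robustness condition as soon as $p\ge2$. The bound carries over to the predictive distributions of the filter, and it has the exact order as $c\to\infty$ for every nondegenerate Gaussian density.

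**Keywords:** Kullback-Leibler divergence, logarithmic Sobolev inequality, needle decomposition, robust statistics, state-space model.

# 1 Introduction

A filter tracks a hidden Markov state $x_t$ from the observations $Y_t=\{y_1,\dots,y_t\}$, where $y_t\in\mathbb R^p$. Given a transition kernel and an observation density $f(y_t|x_t,Y_{t-1})$, each new observation is processed by the update

$$\lambda(x_t|y_t,Y_{t-1})\propto f(y_t|x_t,Y_{t-1})\,\lambda(x_t|Y_{t-1}).\tag{1.1}$$

When $f$ has light tails, a single outlier can dominate this update.

Calvet, Czellar and Ronchetti (2013), henceforth CCR, measure the effect of a disturbance $v_t$ by the *impact function*. This is the derivative of $KL[\lambda(x_t|Y_{t-1}),\lambda(x_t|y_t,Y_{t-1})]$ with respect to $y_t$ in the direction $v_t$. Let $\mu_t$ be the forecast of $y_t$. They show that the impact of a disturbance with $\|v_t\|\le k\|y_t-\mu_t\|$ is at most $2kc$ if the observation density is replaced by a function $h$ such that

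$$\|y-\mu_t\|\,\|\nabla_y\log h(y|x_t,Y_{t-1})\|\le c.\tag{1.2}$$

The remaining questions are how to choose $h$ and how much efficiency is lost. Proposition 3 of CCR builds $h$ by huberizing the score $\nabla\log f$ and integrating it along segments. Their Proposition 5 bounds the loss for spherical Gaussians centered at $\mu_t$. Their Proposition 6 finds the optimal $h$ when $p=1$ and the set on which $f$ satisfies (1.2) is an interval. Our numbering and comments refer to the June 2013 version; we have not checked the text of the later journal version.

Other approaches to robust filtering include the modified Kalman filters of Masreliez and Martin (1977) and Ruckdeschel (2010), the latter with one-step optimality for mean squared error. Generalized Bayesian updates were developed by Boustati et al. (2020), Duran-Martin et al. (2024) and Reimann and Reich (2026). Reimann, Klaus and Reich (2026) bound the error of a weighted-likelihood particle filter when the model is correct. To our knowledge, the least cost of imposing (1.2) has not been determined beyond the univariate result of CCR.

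In Section 2, we introduce the mean square of the part of the score that huberization removes. We also explain why the multivariate problem is different: the huberized score need not be a gradient, and the construction of CCR can then fail.

In Section 3, we obtain the optimal robust density in every dimension, for $c>p$ and under mild regularity and moment conditions. Our main result, Proposition 3, bounds its efficiency cost by that mean square, with the best constant. The inequality appears to be new even for $p=1$. It resembles the Lipschitz truncation estimates of the calculus of variations (Friesecke, James and Müller, 2002), but it measures the error in relative entropy and does not enlarge the Lipschitz constant. We then derive a $C^1$ version and the consequences for filtering.

In Section 4, we solve the centered spherical Gaussian model in closed form and find the exact order of the cost for all nondegenerate Gaussians. Section 5 concludes. The Appendix contains the assumptions and proofs.

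# 2 A Measure of Nonrobustness

## 2.1 The Clipped Score

Until Section 3.4, we fix the date, the state and the past observations, and write $f(y)$ and $\mu$ for the observation density and the center. Let $M=\mathbb R^p\setminus\{\mu\}$, $z_\pm=\max(\pm z,0)$ and $KL(f,h)=\int f\log(f/h)$. If $h$ is positive and locally Lipschitz on $M$, then

$$S_h(y)=\|y-\mu\|\,\|\nabla\log h(y)\|$$

is defined almost everywhere.

**Definition 1 (Robust densities)** *The class $\mathcal H_c$ consists of the probability densities $h$ that are positive and locally Lipschitz on $M$ and satisfy $S_h\le c$ almost everywhere.*

A member of $\mathcal H_c$ is bounded below by a multiple of $\|y-\mu\|^{-c}$ at infinity. The class is therefore empty unless $c>p$.

The huberized score is $\psi_c=\min(1,c/S_f)\,\nabla\log f$.

**Definition 2 (Mean square clipped score)** *For $c>0$, let*

$$\Delta_c(f)=\mathbb E_f\big[\|y-\mu\|^2\,\|\nabla\log f-\psi_c\|^2\big]=\mathbb E_f\big[(S_f-c)_+^2\big].$$

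This quantity vanishes exactly when $f\in\mathcal H_c$. It can be estimated by simulating from the model.

## 2.2 Integrating the Huberized Score

For a density with mean $m$, CCR propose the nonnormalized density

$$\tilde f(y)=f(m)\exp\left\{\int_0^1(y-m)'\,\psi_c[m+r(y-m)]\,dr\right\}.\tag{2.1}$$

If $\psi_c$ is a gradient, as it always is for $p=1$, then $\nabla\log\tilde f=\psi_c$ and (1.2) follows. The proof of Lemma 2 in CCR uses the symmetry of the Jacobian of $\psi_c$. For $p\ge2$ this symmetry can fail, and so can the conclusion.

**Proposition 1 (Failure of line integration)** *Let $p\ge2$ and $f=\mathcal N(\mu,\Sigma)$, where $\Sigma$ is positive definite and not a multiple of the identity. For every $c>0$, the function $S_{\tilde f}$ is unbounded. With two equally likely states whose observation densities are $\mathcal N(\mu,I)$ and $\mathcal N(\mu,\Sigma)$, the filter based on (2.1) has an unbounded impact function over the disturbances $\|v\|\le k\|y-\mu\|$, for every $k>0$.*

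# 3 Robust Filters

## 3.1 The Optimal Robustified Density

We select the robust density by its efficiency. Assumption 1 of the Appendix requires only positivity and local Lipschitz continuity on $M$, and a logarithmic moment.

**Proposition 2 (Optimal robustified density)** *Let Assumption 1 hold and let $c>p$. A unique $f^*\in\mathcal H_c$ maximizes $\mathbb E_f(\log h)$ over $h\in\mathcal H_c$, and*

$$KL(f,h)\ge KL(f,f^*)+KL(f^*,h)\qquad\text{for all }h\in\mathcal H_c.\tag{3.1}$$

*If $\log f$ is Lipschitz near $\mu$, then $f^*=f$ near $\mu$.*

Thus $f^*$ minimizes $KL(f,\cdot)$ on $\mathcal H_c$, and it is the only minimizer when the minimum is finite. Inequality (3.1) is the Pythagorean inequality for projections on log-convex sets (Csiszár and Matúš, 2003). The link between Lipschitz constraints and optimal transport that we use below is also known; see Agueh, Carlier and Igbida (2018).

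## 3.2 A Sharp Efficiency Bound

Even when no density has score $\psi_c$, the amount clipped by huberization controls the cost of robustness.

**Proposition 3 (Sharp efficiency bound)** *Let $p\ge1$ and $c>p$, and define*

$$K_{p,c}=\frac{(p+1)^2}{2p\,(c-p)^2}.$$

*(i) Every $f$ satisfying Assumption 1 obeys*

$$\min_{h\in\mathcal H_c}KL(f,h)=KL(f,f^*)\le K_{p,c}\,\Delta_c(f).\tag{3.2}$$

*The inequality is strict if $0<\Delta_c(f)<\infty$.*

*(ii) For every $p$ and every $c>p$, no constant smaller than $K_{p,c}$ makes (3.2) true for all such $f$.*

*(iii) If in addition $f$ depends only on $\|y-\mu\|$, then (3.2) holds with $2/(c-p)^2$ in place of $K_{p,c}$.*

The density $f$ may be skewed, multimodal or far from $\mu$.

The proof has three steps. Condition (1.2) says that $\log h$ is $c$-Lipschitz on the cylinder $\mathbb R\times\mathbb S^{p-1}$, and we first use the needle decomposition of Klartag (2017) to split the set $\{f\ne f^*\}$ into geodesics. We next show that, on each geodesic, the law induced by $f^*$ is a Lipschitz image of a gamma law and stochastically dominates the law induced by $f$. Finally, although gamma laws satisfy no ordinary logarithmic Sobolev inequality, we prove that they satisfy one under this domination, with the constant given by their spectral gap.

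## 3.3 A $C^1$ Solution

The optimum may have corners, which CCR report to be harmful in likelihood-based estimation. They can be removed without changing $c$ or the constant in (3.2).

**Proposition 4 (Smooth robustified density)** *Let $f$ be positive and $C^1$ on $\mathbb R^p$, let Assumption 1 hold, and let $c>p$. For every $\varepsilon>0$, there is a density $h_\varepsilon\in C^1(\mathbb R^p)$, infinitely differentiable on $M$, such that $S_{h_\varepsilon}\le c$ and $|\log(h_\varepsilon/f^*)|\le\varepsilon$ everywhere. In particular, some $h\in\mathcal H_c\cap C^1(\mathbb R^p)$ satisfies $KL(f,h)\le K_{p,c}\Delta_c(f)$.*

This supplies, in every dimension, the $C^1$ robustified density sought in Proposition 3 of CCR. The density is normalized and arbitrarily close to optimal.

## 3.4 The Filter and Its Tuning Constant

Let $f^*(\cdot|x_t,Y_{t-1})$ be the optimal robustified density with center $\mu_t$. Using it in (1.1), with the model's kernel and initial distribution, gives a filter $\hat\lambda$ and predictive densities $\hat f(y_t|Y_{t-1})$.

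**Proposition 5 (Robustness and efficiency of the filter)** *Let Assumption 2 hold and let $c>p$.*

*(i) Let $y_t\neq\mu_t$ and $\|v_t\|\le k\|y_t-\mu_t\|$. Wherever the impact function is defined, its absolute value is at most $2kc$. If $k<1$, then for every $x_t$,*

$$\left|\log\frac{\hat\lambda(x_t|y_t+v_t,Y_{t-1})}{\hat\lambda(x_t|y_t,Y_{t-1})}\right|\le2c\log\frac1{1-k}.$$

*(ii) With expectations taken under the uncontaminated model, for every horizon $T$,*

$$\begin{aligned}\sum_{t=1}^T\mathbb E\,KL\big[f(y_t|Y_{t-1}),\hat f(y_t|Y_{t-1})\big]&+\mathbb E\,KL\big[\lambda(x_T|Y_T),\hat\lambda(x_T|Y_T)\big]\\&\le K_{p,c}\sum_{t=1}^T\mathbb E\,\Delta_c\big[f(\cdot|x_t,Y_{t-1})\big].\end{aligned}\tag{3.3}$$

For given centers $\mu_t$, the right side of (3.3) involves only the original model. If it is finite for one value of $c$, it decreases to zero as $c\to\infty$. An average cost of at most $\alpha$ per period is guaranteed by any $c$ for which it is at most $\alpha T$. This rule does not require computing $f^*$.

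# 4 Applications

## 4.1 Spherical Gaussian Models

Centered spherical Gaussians occur in stochastic volatility and multifractal models. Let $\varrho$ and $P$ be the density and the survival function of the norm of a standard normal vector in $\mathbb R^p$.

**Proposition 6 (Optimal spherical Gaussian)** *Let $f=\mathcal N(\mu,\sigma^2I)$ and $c>p$. The equation $r\varrho(r)=(c-p)P(r)$ has a unique positive root $r_*$, and $r_*<\sqrt c$. With $r=\|y-\mu\|/\sigma$,*

$$f^*(y)=\begin{cases}f(y)&\text{if }r\le r_*,\\(2\pi\sigma^2)^{-p/2}e^{-r_*^2/2}\,(r/r_*)^{-c}&\text{if }r>r_*.\end{cases}$$

The root depends only on $p$ and $c$, so it is computed once for all states. For $p=1$ we recover the thresholds in Proposition 6 of CCR. The model-specific bound in their Proposition 5 also applies to $f^*$, by optimality, and it can be smaller than (3.2) for moderate $c$.

## 4.2 General Gaussian Models

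We write $a_c\asymp b_c$ if $a_c/b_c$ lies between two positive constants for all large $c$. The constants may depend on $f$ and $\mu$.

**Proposition 7 (Exact order for Gaussians)** *Let $f=\mathcal N(m,\Sigma)$, where $m$ is arbitrary and $\Sigma$ is positive definite with condition number $\kappa$. As $c\to\infty$,*

$$KL(f,f^*)\asymp K_{p,c}\,\Delta_c(f)\asymp c^{-2}\,\mathbb P_f(S_f>c),\qquad \frac{\log KL(f,f^*)}{c}\longrightarrow-\frac{\sqrt\kappa}{1+\kappa}.$$

The smallest tuning constant compatible with a cost $\alpha$ is therefore asymptotic to $(\kappa^{1/2}+\kappa^{-1/2})\log(1/\alpha)$ as $\alpha\to0$.

# 5 Conclusion

For $c>p$ and under Assumption 1, the robustness condition of CCR has an optimal solution in every dimension. Its cost is at most $K_{p,c}$ times the mean square clipped score, and this constant cannot be improved.

Two questions remain. Our optimality is among observation densities satisfying (1.2), and other update rules with bounded impact could be more efficient. Also, $f^*$ is in general defined by a convex program, and fast algorithms for it would be useful in particle filtering.

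# A General Assumptions

**Assumption 1 (Observation density)** *The probability density $f$ is positive and locally Lipschitz on $M$, and $\mathbb E_f\big|\log\|y-\mu\|\big|<\infty$.*

Every positive $C^1$ density with a finite mean satisfies this assumption.

**Assumption 2 (State-space model)** *The state space is standard Borel, the observation density is jointly measurable, and $\mu_t$ is a measurable function of $Y_{t-1}$. Each $f(\cdot|x_t,Y_{t-1})$ satisfies Assumption 1 with $\mu=\mu_t$.*

# B Proofs

We take $\mu=0$ and write $y=e^s\omega$ with $\|\omega\|=1$. With the length element $\|dy\|/\|y\|$, the space $M$ is the cylinder $\mathbb R\times\mathbb S^{p-1}$. Denote its distance by $d$ and its volume by $\mathrm{vol}$, so that $dy=e^{ps}d\mathrm{vol}$. Along a unit-speed geodesic, $s$ is affine with slope in $[-1,1]$. For $p\ge2$, the cylinder is complete and connected, with nonnegative Ricci curvature. For $p=1$ it consists of two lines, and Lipschitz conditions are imposed on each line separately.

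The Riemannian gradient of $\log h$ has norm $S_h$. Hence a density $h$ belongs to $\mathcal H_c$ if and only if $\log h$ belongs to the set $\mathcal L$ of $c$-Lipschitz functions on $(M,d)$. This set is convex and closed under finite maxima and minima. Integrating along a segment gives

$$d(y,y+v)\le-\log(1-k)\qquad\text{if }\|v\|\le k\|y\|,\ k<1.\tag{B.1}$$

Let $\delta(y)=d(e_1,y)$ if $p\ge2$, where $e_1$ is the first basis vector, and let $\delta(y)=|s|$ if $p=1$. Since $|s|\le\delta\le|s|+\pi$, we have $\int f\delta\,dy<\infty$, and $\int(1+\delta)e^{-c'\delta}dy<\infty$ for every $c'>p$.

## Proof of Proposition 1

Along the ray $y=r\omega$, clipping begins at $r_0(\omega)=(c/\|\Sigma^{-1}\omega\|)^{1/2}$. Let $b(\omega)=\omega'\Sigma^{-1}\omega/\|\Sigma^{-1}\omega\|$. For $r>r_0(\omega)$, formula (2.1) gives

$$\log\tilde f(r\omega)=\log f(0)-\tfrac c2\,b(\omega)-c\,b(\omega)\log\frac r{r_0(\omega)}=a(\omega)-c\,b(\omega)\log r,$$

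with $a$ smooth. The function $b$ equals one at the eigenvectors of $\Sigma$ and is smaller elsewhere. So there is an $\omega$ with $\nabla_\omega b\ne0$ and $b(\omega)<1$. At this $\omega$,

$$S_{\tilde f}(r\omega)\ge\|\nabla_\omega a-c\log r\,\nabla_\omega b\|\to\infty\qquad\text{as }r\to\infty.$$

In the two-state model, the log-ratio of the robustified densities is $\ell=a_1(\omega)+c[1-b(\omega)]\log r$ for large $r$, with $a_1$ smooth. The divergence from prior to posterior is $\log\cosh(\ell/2)$, so the impact function is $\frac12\tanh(\ell/2)\,v'\nabla\ell$. Take the same $\omega$, and $v$ of length $kr$ parallel to $\nabla_\omega b$. Then $\ell\to\infty$ and $|v'\nabla\ell|\to\infty$. □

## Proof of Proposition 2

*Existence.* We minimize $L(u)=\int(e^u-fu)\,dy$ over $\mathcal L$, separately on each half-line if $p=1$. We have $L(-c\delta)<\infty$. Let $u_0$ be the value of $u$ at the point where $\delta=0$. Since $|u-u_0|\le c\delta$,

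$$L(u)\ge e^{u_0}\int e^{-c\delta}-u_0\int f-c\int f\delta.$$

Thus $u_0$ is bounded along a minimizing sequence. By the Arzelà-Ascoli theorem, a subsequence converges locally uniformly to some $u\in\mathcal L$. Fatou's lemma and dominated convergence show that $u$ is a minimizer. It is unique by strict convexity. Set $f^*=e^u$.

*First-order condition.* If $v\in\mathcal L$ and $v-u$ is bounded, differentiating $L$ along the segment from $u$ to $v$ gives

$$\int(f-f^*)(v-u)\,dy\le0.\tag{B.2}$$

Adding constants to $u$ shows that $f$ and $f^*$ have the same mass on each component of $M$. Hence $f^*\in\mathcal H_c$. Since $L(\log h)=1-\mathbb E_f(\log h)$ on $\mathcal H_c$, it is the unique maximizer.

Take $v=\max\{u-j,\min(u,-c\delta)\}$ in (B.2) and let $j\to\infty$. This gives

$$\int f^*(u+c\delta)_+\le\int f(u+c\delta)_+<\infty.$$

Fix $c'\in(p,c)$. Where $u\ge-c'\delta$, we have $(c-c')\delta\le u+c\delta$. Elsewhere, $f^*\le e^{-c'\delta}$. Therefore $\int f^*\delta<\infty$. Truncating $v$ between $u-j$ and $u+j$ and using dominated convergence now extends (B.2) to all $v\in\mathcal L$.

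With $v=\log h$, (B.2) reads $\mathbb E_f\log(f^*/h)\ge KL(f^*,h)$. Adding $KL(f,f^*)$ to both sides proves (3.1).

*Behavior near the center.* Choose $r_1$ such that $S_f\le c/2$ almost everywhere on $\{\|y\|\le r_1\}$, and let

$$u^\pm=\log f\pm\tfrac c2\,[\log(\|y\|/r_0)]_+.$$

For small $r_0<r_1$, we have $u^-<u<u^+$ on the sphere $\|y\|=r_1$. Let $v$ be the median of $u^-,u,u^+$ inside this sphere, and let $v=u$ outside. Then $v\in\mathcal L$.

Where $v>u$, we have $u<u^-\le\log f$. Where $v<u$, we have $u>u^+\ge\log f$. The integrand of (B.2) is thus positive wherever $v\ne u$, which forces $v=u$. Hence $u=\log f$ on $\{0<\|y\|\le r_0\}$. □

We will also use the converse of (B.2).

**Lemma 1** *Suppose that $h\in\mathcal H_c$, $\int h\delta<\infty$, and $\int(f-h)(v-\log h)\,dy\le0$ for all $v\in\mathcal L$. Then $h=f^*$.*

**Proof of Lemma 1.** The choice $v=\log f^*$ gives $\mathbb E_f\log(f^*/h)\le-KL(h,f^*)\le0$. So $h$ is a maximizer. □

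## Proof of Proposition 3

For an integer $N\ge1$, let

$$\gamma(r)=\frac{r^{N-1}e^{-r}}{\Gamma(N)}\quad(r>0),\qquad\Lambda_N=\frac N{(N+1)^2}.$$

The number $\Lambda_N$ is the known spectral gap of $\gamma$ (see Barthe and Wolff, 2009), although we do not need this fact.

The next lemma starts from the transport identity of Cordero-Erausquin (2002). Barthe and Kolesnikov (2008) used its remainder term to recover the modified logarithmic Sobolev inequality of Bobkov and Ledoux (1997) for the exponential law. Here stochastic domination lets us bound the remainder by a sharp Hardy inequality.

**Lemma 2** *Let $g$ be positive and locally Lipschitz on $(0,\infty)$, with $\int g\gamma=1$ and $\int_0^r(g-1)\gamma\ge0$ for all $r$. Then*

$$\int(g\log g)\,\gamma\le\frac1{2\Lambda_N}\int[(\log g)']_-^2\,g\gamma.\tag{B.3}$$

*The inequality is strict if the right side is finite and $g\not\equiv1$.*

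**Proof of Lemma 2.** Let $n=g\gamma$. We may assume that $\mathcal I=\int[(\log g)']_-^2\,n$ is finite. Let $U$ be the increasing $C^1$ diffeomorphism of $(0,\infty)$ that carries $n$ to $\gamma$. By hypothesis, $w(r)=U(r)-r\ge0$. Put $A(z)=z-1-\log z\ge0$ and

$$Q=\int w^2n,\qquad D=\int\big[A(U')+(N-1)A(U/r)\big]\,n.$$

Note that $Q\le\int U^2n=\int z^2\gamma(z)\,dz<\infty$.

The relation $n=\gamma(U)U'$ gives $\log g=\log U'+(N-1)\log(U/r)-w$. Also $n'/n=(\log g)'+(N-1)/r-1$. Hence, almost everywhere,

$$n\log g+n\big[A(U')+(N-1)A(U/r)\big]=(nw)'-nw\,(\log g)'.$$

Integrate over $[r_1,r_2]$. The boundary term at $r_1$ is nonpositive. Since $nw$ is integrable, the boundary term at $r_2$ tends to zero along some sequence $r_2\to\infty$. The negative part of $n\log g$ is integrable. Letting $r_1\to0$ and $r_2\to\infty$, we obtain

$$\int n\log g+D\le\int nw\,[(\log g)']_-\le\frac{\Lambda_N}2Q+\frac{\mathcal I}{2\Lambda_N}.\tag{B.4}$$

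It remains to show that $2D\ge\Lambda_NQ$. We have $2A(z)\ge(1-1/z)_+^2$, with equality only at $z=1$. Indeed, $A(z)=\sum_{j\ge2}(1-1/j)(1-1/z)^j$ for $z\ge1$. Change variables to $z=U(r)$, and put $W(z)=z-U^{-1}(z)\in[0,z]$. Then $W'=1-1/U'$, $W/z=1-r/U$ and $Q=\int W^2\gamma$. Therefore

$$2D\ge\int\Big[(W')_+^2+(N-1)\frac{W^2}{z^2}\Big]\gamma\,dz.\tag{B.5}$$

The right side is finite, and the inequality is strict unless $U'\equiv1$, that is, unless $g\equiv1$.

The positive function $\theta(z)=1/z+1/(N+1)$ satisfies

$$\theta'+\theta^2+\theta\,\frac{\gamma'}\gamma=\frac{N-1}{z^2}-\Lambda_N.$$

Since $\theta W\ge0$, we have $(W')_+^2\ge2\theta WW'-\theta^2W^2$. Consequently,

$$\Big[(W')_+^2+(N-1)\frac{W^2}{z^2}\Big]\gamma\ge(\gamma\theta W^2)'+\Lambda_NW^2\gamma.$$

Because $0\le W\le z$, the function $\gamma\theta W^2$ tends to zero at $0$ and at $\infty$. So the right side of (B.5) is at least $\Lambda_NQ$, and (B.4) completes the proof. □

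**Lemma 3** *Let $m(\tau)\propto e^{-\Psi(\tau)-\beta\tau}$ be a probability density on an open interval, with $\beta>0$ and $\Psi$ smooth. Suppose that either $N=1$ and $\Psi$ is constant, or $N\ge2$ and $\Psi''\ge(\Psi')^2/(N-1)$. Let $g$ be positive and locally Lipschitz, with $\int gm=1$ and $\int_{\tau\le\tau_1}(g-1)m\ge0$ for all $\tau_1$. Then*

$$\int(g\log g)\,m\le\frac1{2\Lambda_N\beta^2}\int[(\log g)']_-^2\,gm.$$

*The inequality is strict if the right side is finite and $g\not\equiv1$.*

**Proof of Lemma 3.** By rescaling, assume $\beta=1$. We use the standard device of comparing isoperimetric profiles. For $t\in(0,1)$, let $J(t)$ be the value of $m$ at its $t$-quantile, and define $J_0$ in the same way from $\gamma$. We claim that $J\ge J_0$.

If $N=1$, integrability forces the interval to be a translate of $(0,b)$ with $b\le\infty$. Then $J(t)=(1-e^{-b})^{-1}-t\ge1-t=J_0(t)$.

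If $N\ge2$, then $J'=-\Psi'-1$ and $JJ''=-\Psi''$, where the derivatives of $\Psi$ are evaluated at the quantile. Hence

$$JJ''\le-\frac{(1+J')^2}{N-1},\qquad J_0J_0''=-\frac{(1+J_0')^2}{N-1},\qquad 1+J_0'>0.$$

Since $J>0$ and $J_0$ tends to zero at both endpoints, a failure of the claim would give a positive interior maximum of $J_0-J$. At that point $J<J_0$ and $J'=J_0'$, so the display gives $J''<J_0''$. This is impossible at a maximum of $J_0-J$.

The increasing map $R$ that carries $\gamma$ to $m$ therefore has derivative $J_0/J\in(0,1]$. Apply Lemma 2 to $g\circ R$. □

**Part (i) for $p\ge2$.** Let $u=\log f^*$. We use the following case of Theorems 1.4 and 1.5(B) of Klartag (2017), valid on a complete connected $p$-dimensional manifold with nonnegative Ricci curvature.

*There are a measurable set $\mathcal T$ partitioned into open geodesic arcs $I$, measures $\mathrm{vol}_I$ on the arcs, and a measure $\nu$ on the set of arcs, all depending only on $u\in\mathcal L$, with the following properties.*

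*(a) The restriction of $\mathrm{vol}$ to $\mathcal T$ equals $\int\mathrm{vol}_I\,d\nu(I)$.*

*(b) Almost every arc has a unit-speed parameter $\tau$ in which $u$ has slope $-c$ and $\mathrm{vol}_I$ has a density $e^{-\Psi}$, with $\Psi$ smooth and $\Psi''\ge(\Psi')^2/(p-1)$.*

*(c) Suppose that $\int|F|(1+\delta)\,d\mathrm{vol}<\infty$, that $\int F\,d\mathrm{vol}=0$, and that $u$ maximizes $\int vF\,d\mathrm{vol}$ over $v\in\mathcal L$. Then $F=0$ almost everywhere outside $\mathcal T$, and $\int F\,d\mathrm{vol}_I=0$ for almost every $I$.*

By (B.2), property (c) applies to $F=(f-f^*)e^{ps}$. We claim further that, for almost every $I$,

$$\int_{\{u>\ell\}}F\,d\mathrm{vol}_I\ge0\qquad\text{for all }\ell\in\mathbb R.\tag{B.6}$$

By Kantorovich-Rubinstein duality (Villani, 2009, Chapter 5), the minimum of $\int c\,d(y,z)\,d\Pi$ over couplings $\Pi$ of $F_+\mathrm{vol}$ and $F_-\mathrm{vol}$ is attained and equals $\int uF\,d\mathrm{vol}$. An optimal $\Pi$ is thus concentrated on the pairs with $u(y)-u(z)=c\,d(y,z)$.

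Fix a rational $\ell$, restrict $\Pi$ to $\{u(z)>\ell\}$, and let $F_1,F_2$ be the densities of the marginals of this restriction. Then $F_1\le F_+\mathbf 1_{\{u>\ell\}}$ and $F_2=F_-\mathbf 1_{\{u>\ell\}}$. For $v\in\mathcal L$,

$$\int v(F_1-F_2)\,d\mathrm{vol}=\int_{\{u(z)>\ell\}}[v(y)-v(z)]\,d\Pi,$$

which is maximal at $v=u$. Applying (c) to $F_1-F_2$ gives, for almost every $I$,

$$\int_{\{u>\ell\}}F\,d\mathrm{vol}_I\ge\int(F_1-F_2)\,d\mathrm{vol}_I=0.$$

The left side is continuous in $\ell$ by (b), so (B.6) follows.

Now fix a typical arc. The measures $fe^{ps}\mathrm{vol}_I$ and $f^*e^{ps}\mathrm{vol}_I$ have the same finite mass. The second has density proportional to $e^{-\Psi-\beta\tau}$, where the constant $\beta=c-p\,ds/d\tau$ is at least $c-p$. The sets $\{u>\ell\}$ are the initial segments of the arc. By (B.6), the ratio $g=f/f^*$ therefore satisfies the hypotheses of Lemma 3 with $N=p$.

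By Rademacher's theorem and (a), $f$ is differentiable at almost every point of almost every arc. At such points $(\log g)'=(\log f)'+c\ge c-S_f$, so that $[(\log g)']_-\le(S_f-c)_+$. Since $K_{p,c}=1/[2\Lambda_p(c-p)^2]$, Lemma 3 yields

$$\int\Big[f\log\frac f{f^*}-f+f^*\Big]e^{ps}\,d\mathrm{vol}_I\le K_{p,c}\int(S_f-c)_+^2\,fe^{ps}\,d\mathrm{vol}_I.\tag{B.7}$$

Both integrands are nonnegative, and the left one vanishes almost everywhere outside $\mathcal T$. Integrating with respect to $\nu$ proves (3.2).

If $0<\Delta_c(f)<\infty$, then $f\ne f^*$ on a nonempty open set, and the right side of (B.7) is finite for almost every arc. Hence (B.7) is strict on a set of arcs of positive measure, and (3.2) is strict.

**Part (i) for $p=1$, and part (iii).** If $p=1$, we work on each half-line. If $f$ is spherical, then $f^*$ is spherical by uniqueness, and we use only spherical $v$ in (B.2). In both cases, $F=(f-f^*)e^{ps}$ is a function of $s\in\mathbb R$ with zero integral and a finite first absolute moment.

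Let $\Phi(s)=\int_{-\infty}^sF$. Then $\int vF\,ds=-\int v'\Phi\,ds$, so (B.2) forces $u'=-c\,\mathrm{sgn}\,\Phi$ almost everywhere on $\{\Phi\ne0\}$. On $\{\Phi=0\}$, we have $F=0$ almost everywhere.

On each component of $\{\Phi\ne0\}$, use the parameter $\tau=s\,\mathrm{sgn}\,\Phi$. Then $u$ has slope $-c$, the integral of $F$ over the component is zero, and its integral over every initial segment is nonnegative. Lemma 3 applies with $N=1$ and $\beta=c\mp p$. It gives (B.7), with the same strictness condition and with constant $1/[2\Lambda_1(c-p)^2]=2/(c-p)^2$. Summing over components proves both statements.

**Part (ii).** We perturb the robust density $h\propto e^{-c\delta}$ along a thin pencil of nearly radial geodesics. Let $N=p$ and $\beta=c-p$.

*The profile.* For $0<a<1/(p+1)$, let $r_0=p/(1-a)$ and $\phi_0(r)=(r_0-r)e^{ar}$. This function is decreasing, since $ar_0<1$, and $\int\phi_0\gamma=0$. If $G$ has the gamma law with shape $p$ and rate $1-2a$, then

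$$\frac{\int\phi_0^2\,\gamma}{\int(\phi_0')^2\gamma}=\frac{\mathbb E(r_0-G)^2}{\mathbb E(ar_0-1-aG)^2}\longrightarrow\frac{(p+1)^2}p\qquad\text{as }a\uparrow\frac1{p+1}.\tag{B.8}$$

Indeed, for $p\ge2$ the two expectations tend to $(p+1)^3/(p-1)^2$ and $p(p+1)/(p-1)^2$. For $p=1$, $\mathbb EG^2\to\infty$ and the ratio tends to $4$.

Choose smooth cutoffs $0\le\eta_j\uparrow1$ with compact support in $(0,\infty)$, nondecreasing on $(0,r_0)$, nonincreasing on $(r_0,\infty)$, and equal to one near $r_0$. Put $\phi=\eta_j\phi_0$. Since $\eta_j'\phi_0\ge0$,

$$(\phi')_-\le|\phi_0'|.\tag{B.9}$$

*The perturbation.* Let $p\ge2$. Use geodesic polar coordinates $(\tau,\xi)$ around $e_1$, and let $\vartheta$ be the angle between $\xi$ and the direction of increasing $s$. On $\{\tau\sin\vartheta<\pi\}$ we have $\delta=\tau$ and $h\,dy=m_\xi(\tau)\,d\tau\,d\xi$, where

$$m_\xi(\tau)=C\,e^{-(c-p\cos\vartheta)\tau}\,\tau\left[\frac{\sin(\tau\sin\vartheta)}{\sin\vartheta}\right]^{p-2}.$$

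This is smooth in $\xi$, and it is proportional to $\gamma(\beta\tau)$ at $\vartheta=0$. Let $\chi\ge0$ be a nonzero smooth function supported in a small cap around $\vartheta=0$. Define

$$\zeta(\tau,\xi)=\chi(\xi)\big[\phi_+(\beta\tau)-b(\xi)\,\phi_-(\beta\tau)\big],$$

where $b(\xi)>0$ is chosen so that $\int\zeta m_\xi\,d\tau=0$. For a small cap, $\zeta$ is Lipschitz and has compact support inside the coordinate domain. For small $\varepsilon>0$, the function $f_\varepsilon=h(1+\varepsilon\zeta)$ is a density satisfying Assumption 1.

Along each geodesic, $\zeta$ is first nonnegative and then nonpositive. Hence $\Phi_\xi(\tau)=\int_0^\tau\zeta m_\xi$ is nonnegative, with compact support. For every $v\in\mathcal L$,

$$\int(f_\varepsilon-h)(v-\log h)\,dy=-\varepsilon\iint\Phi_\xi\,(\partial_\tau v+c)\,d\tau\,d\xi\le0.$$

By Lemma 1, the optimal robustified density of $f_\varepsilon$ is exactly $h$.

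*The limit.* We have $S_{f_\varepsilon}=c-\varepsilon\,\partial_\tau\zeta+O(\varepsilon^2)$ uniformly outside a null set, and $KL(f_\varepsilon,h)=\frac12\varepsilon^2\int\zeta^2h+O(\varepsilon^3)$. Thus

$$\lim_{\varepsilon\to0}\frac{KL(f_\varepsilon,h)}{\Delta_c(f_\varepsilon)}=\frac{\int\zeta^2h}{2\int(\partial_\tau\zeta)_-^2\,h}.$$

As the cap shrinks, this ratio tends to

$$\frac1{2\beta^2}\,\frac{\int(\phi_+-b\phi_-)^2\,\gamma}{\int[(\phi_+-b\phi_-)']_-^2\,\gamma},\qquad b=\frac{\int\phi_+\gamma}{\int\phi_-\gamma}.$$

For $p=1$, the same construction on the single ray $y>1$, with $\tau=\log y$ and no factor $\chi$, gives this expression directly.

As $j\to\infty$, we have $b\to1$, and the numerator tends to $\int\phi_0^2\gamma$. By (B.9), the denominator is at most $\max(1,b^2)\int(\phi_0')^2\gamma$. It follows from (B.8) that any valid constant is at least $(p+1)^2/(2p\beta^2)=K_{p,c}$. □

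## Proof of Proposition 4

The group $\mathcal G$ of matrices $e^aR$, with $a\in\mathbb R$ and $R\in SO(p)$, acts on $(M,d)$ by isometries. Let $w$ be a smooth, compactly supported probability density on $\mathcal G$ with respect to Haar measure. Choose its support so that each element moves every point by at most $\eta=\varepsilon/(c+p)$. Define

$$h_\varepsilon(y)=\int_{\mathcal G}\det(B)\,f^*(By)\,w(B)\,dB.$$

Each function $y\mapsto\det(B)f^*(By)$ is a probability density, satisfies $h(y)\le e^{c\,d(y,z)}h(z)$, and lies within a factor $e^{(c+p)\eta}$ of $f^*$. All three properties pass to the mixture $h_\varepsilon$.

For fixed $y_0\in M$, the substitution $B\mapsto BB_1^{-1}$ shows that $B_1\mapsto h_\varepsilon(B_1y_0)$ is smooth. The map $B_1\mapsto B_1y_0$ is a submersion, so $h_\varepsilon$ is smooth on $M$. Near the origin, $f^*=f$ by Proposition 2, so $h_\varepsilon$ is $C^1$ there.

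Finally, $KL(f,h_\varepsilon)\le KL(f,f^*)+\varepsilon$. If $0<\Delta_c(f)<\infty$, the last claim follows from the strictness of (3.2). If $\Delta_c(f)=0$, take $h=f$. If $\Delta_c(f)=\infty$, any $h_\varepsilon$ will do. □

## Proof of Proposition 5

We first check measurability. Translate by $\mu_t$, and choose $h_1,h_2,\ldots\in\mathcal H_c$ whose logarithms are dense in $\log\mathcal H_c$ for locally uniform convergence on $M$. By dominated convergence, $\sup_j\mathbb E_f(\log h_j)=\mathbb E_f(\log f^*)$. The first index $j(n)$ that comes within $1/n$ of this supremum is measurable in $(x_t,Y_{t-1})$. By (B.2), $KL(f^*,h_{j(n)})\le1/n$. So $h_{j(n)}\to f^*$ in $L^1$, and pointwise on $M$ by equicontinuity of the logarithms. Hence $f^*$ is jointly measurable.

(i) The predictive density $\hat f$ is a mixture of members of $\mathcal H_c$ and therefore belongs to $\mathcal H_c$. The logarithm of the updating factor $f^*(y_t|x_t,Y_{t-1})/\hat f(y_t|Y_{t-1})$ is thus $2c$-Lipschitz in $y_t$ for the distance $d$. The displayed bound follows from (B.1). For the impact function, apply that bound to $\varepsilon v_t$, integrate over the prior, divide by $\varepsilon$ and let $\varepsilon\to0$.

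(ii) Consider the joint laws of the states and observations up to date $T$ under $f$ and under $f^*$. They share the same kernel and initial distribution. By the chain rule, their divergence is

$$\sum_{t=1}^T\mathbb E\,KL\big[f(\cdot|x_t,Y_{t-1}),f^*(\cdot|x_t,Y_{t-1})\big].$$

By Proposition 3, this is at most the right side of (3.3). Passing to the marginal laws of $(Y_T,x_T)$ cannot increase the divergence. By the chain rule again, the divergence between these marginals is the left side of (3.3). □

## Proof of Proposition 6

By scaling, take $\sigma=1$. The function $H(r)=r\varrho(r)-(c-p)P(r)$ satisfies $H(0)<0$, $H(\infty)=0$ and $H'=(c-r^2)\varrho$. It therefore has a unique root $r_*$, which is less than $\sqrt c$, and it is positive beyond $r_*$.

Let $h$ be the proposed function. It satisfies $S_h\le c$. For $r\ge r_*$, its mass outside the ball of radius $r$ is $P_h(r)=P(r_*)(r/r_*)^{p-c}$. Hence $h\in\mathcal H_c$ and $\int h\delta<\infty$.

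Since $(r^{c-p}P)'=-r^{c-p-1}H$, we have $P_h\ge P$ beyond $r_*$. For $v\in\mathcal L$, let $\bar v(s)$ be its average over the sphere of radius $e^s$. Integration by parts gives

$$\int(f-h)(v-\log h)\,dy=-\int_{\log r_*}^\infty(P_h-P)(e^s)\,[\bar v'(s)+c]\,ds\le0.$$

Lemma 1 shows that $h=f^*$. □

## Proof of Proposition 7

*The tail of $S_f$.* Write $y=m+R\,\Sigma^{1/2}\omega$, where $R^2\sim\chi_p^2$ and $\omega$ is independent and uniform on the unit sphere. Then

$$S_f=R\,\|\Sigma^{-1/2}\omega\|\,\|m+R\,\Sigma^{1/2}\omega\|.$$

As $R\to\infty$, both $S_f/R^2$ and $\partial S_f/\partial(R^2)$ converge, uniformly in $\omega$, to $q(\omega)=\|\Sigma^{-1/2}\omega\|\,\|\Sigma^{1/2}\omega\|\ge1$. The hazard rate of $R^2$ tends to $1/2$. Beyond a fixed level, the hazard rate of $S_f$ given $\omega$ therefore lies between two positive constants that do not depend on $\omega$. With $E=\{c+2\le S_f\le c+3\}$, it follows that

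$$\Delta_c(f)\asymp\mathbb P_f(S_f>c)\asymp\mathbb P_f(E).\tag{B.10}$$

The uniform convergence also gives $c^{-1}\log\mathbb P_f(S_f>c)\to-1/(2\max q)$. By Kantorovich's inequality and its equality case, $\max q=(1+\kappa)/(2\sqrt\kappa)$.

*The lower bound.* In view of (3.2) and (B.10), it remains to bound $KL(f,f^*)$ below by a constant times $c^{-2}\mathbb P_f(E)$. The vector field

$$X(y)=\frac{\|y\|\,\Sigma^{-1}(y-m)}{\max\{1,\|\Sigma^{-1}(y-m)\|\}}$$

is globally Lipschitz. For large $c$, the map $V(y)=y+X(y)/c$ is thus injective, with Jacobian at least $1/2$ almost everywhere. On $E$, for large $c$, we have $\|X(y)\|=\|y\|=O(\sqrt c)$, and

$$\log f(y)-\log f(V(y))=\frac{S_f(y)}c+\frac{X'\Sigma^{-1}X}{2c^2}\in\Big[1+\frac2c,\,2\Big].$$

On the other hand, (B.1) gives

$$|\log f^*(y)-\log f^*(V(y))|\le-c\log(1-1/c)\le1+1/c.$$

So $z=\log(f/f^*)$ satisfies $z(y)-z(V(y))\ge1/c$ on $E$. Writing $Z=\min(z^2,1)$, we get $Z+Z\circ V\ge1/(4c^2)$ on $E$.

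Since $z-1+e^{-z}\ge\frac13\min(z^2,1)$ for all real $z$, we have $3KL(f,f^*)\ge\int fZ$. Restrict this integral once to $E$ and once to $V(E)$, and change variables in the second. Using $f\circ V\ge e^{-2}f$ on $E$, we obtain

$$6\,KL(f,f^*)\ge\frac1{2e^2}\int_Ef\,(Z+Z\circ V)\,dy\ge\frac{\mathbb P_f(E)}{8e^2c^2}.\qquad\square$$
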